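\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Lossless Approximation of Dissipative Media\\
at Finite Propagation Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask when a dissipative medium can be explained by
lossless microscopic dynamics in which energy is stored locally and moves
at finite speed. The media are linear, time invariant, and homogeneous in
$d$ space dimensions, and they may have arbitrary memory. We show that a
medium with signal speed $c$ and a uniform loss margin $\epsilon$ is a
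limit of lossless hyperbolic systems with speed $\Lambda c$, where
$\Lambda$ depends only on $\epsilon$ and $d$. For $d\ge2$ the margin cannot
be dropped: a scalar dissipative medium with finite signal speed may have
no such approximation at any speed. The main tool is a von Neumann
inequality, in any number of variables, for impulse responses supported in
a narrow cone. As a consequence, the Johnson-Nyquist noise of a causal
medium with a loss margin is obtained from spatially independent
uncertainty in the initial state.
\end{abstract}

\section{Introduction}

Macroscopic models dissipate energy, while the microscopic laws behind them
conserve it. Sandberg, Delvenne, and Doyle \cite{sdd06,sdd11} reconciled
the two for lumped linear systems. Under mild assumptions on the impulse
response, such a system is dissipative exactly when it is a limit of
lossless causal systems, and thermal noise then comes from the unknown
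initial state. Energy conservation and causality therefore impose nothing
that cannot already be seen at the ports.

For a system extended in space, both principles say more. Energy has a
nonnegative density and is conserved locally, and it cannot be moved faster
than some speed. We ask whether these microscopic requirements are still
captured by their macroscopic traces, namely dissipation and a finite
signal speed. Lossless extensions of general linear media are known
\cite{figotin}, but they come with no bound on the speed of the hidden
energy. The local dissipation laws of \cite{pillai} do not require the
storage to be nonnegative or to dominate the flux. The macroscopic class
was described by Vladimirov \cite{vladimirov}, and a representation that
makes its positivity and causality evident together was recently asked for
in \cite{creminelli}.

We answer the question for homogeneous linear media. If the medium absorbs
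at least a fixed fraction of every incident wave, then a finite signal
speed is sufficient. Moreover, the microscopic speed can be bounded by a
\emph{universal} multiple of the signal speed. The multiple depends on the
absorbed fraction and the dimension, but not on the number of ports, the
length of the memory, or the number of time scales in the response. Without
such a margin the statement is false in every dimension $d\ge2$.

For $d=1$ no margin and no extra speed are needed. This follows from
And\^o's inequality for two commuting contractions \cite{ando} and Agler's
realization theory \cite{agler,ball}. See \cite{serantes} for a related
result on dispersion relations. For $d\ge2$ one meets von Neumann's
inequality in three or more variables. That inequality is false
\cite{varopoulos}, and according to the recent preprint \cite{triples} it
is false with any constant. The closest positive results we know are due to
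Hartz \cite{hartz}. They give bounds with logarithmic losses or Besov
norms, and a constant tending to one when a \emph{fixed} polynomial is
multiplied by a monomial of growing degree. We prove an inequality with
constant close to one that holds uniformly for all impulse responses in a
narrow cone. It has no loss in the number of scales, and this is what makes
the speed bound universal.

Section~\ref{sec:media} introduces the microscopic and macroscopic models.
Section~\ref{sec:approx} gives the approximation theorem, and
Section~\ref{sec:counter} the counterexample. Thermal noise is treated in
Section~\ref{sec:fluct}. The von Neumann inequality is proved in the
appendix.

\section{Lossless/Causal Linear Media}
\label{sec:media}

Points of space-time are written $p=(t,r)\in\R\times\R^d$. The microscopic
models are
\begin{equation}
  \partial_t x+\sum_{j=1}^d A_j\partial_{r_j}x=Jx+Bu,\qquad y=B^Tx,
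\label{eq:lossless}
\end{equation}
with constant real matrices $A_j=A_j^T$, $J=-J^T$, and $B$. The state
$x(t,r)$ has finite dimension, and $u(t,r),y(t,r)\in\R^m$. The energy
density $U=\frac12x^Tx$ and the flux $f_j=\frac12x^TA_jx$ satisfy
\[
  \partial_tU+\operatorname{div}f=u^Ty .
\]

\begin{definition}
The medium (\ref{eq:lossless}) is \emph{lossless/causal with speed $c'$} if
$|f|\le c'U$ for all states, that is, if $\|\sum_jn_jA_j\|\le c'$ for all
unit vectors $n\in\R^d$.
\end{definition}

\begin{example}
\label{ex:lines}
Let the $A_j$ be diagonal, so that each component of $x$ is either at rest
or travels along a coordinate axis with speed $c'$. This is a continuum of
lossless transmission lines, coupled at every point by the lossless
junction $J$. We call it a \emph{line network} with speed $c'$.
\end{example}

A macroscopic \emph{medium} is a convolution $y=g*u$, where $g$ is a real
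$m\times m$ tempered distribution. It is \emph{causal with speed $c$} if
$g$ is supported in the cone $|r|\le ct$. Its transfer function
$G(z)=\int g(p)e^{-p\cdot z}dp$ is then holomorphic in the tube
\[
  \mathcal T_c=\{z=(s,\kappa)\in\mathbb C\times\mathbb C^d:\
  \re s>c\,|\re\kappa|\}.
\]

\begin{definition}
A medium that is causal with speed $c$ is \emph{dissipative} if
$G+G^*\ge0$ on $\mathcal T_c$. It has \emph{loss margin $\epsilon$} if, in
addition, the scattering function $S=(I-G)(I+G)^{-1}$ satisfies
$\|S\|\le1-\epsilon$ on $\mathcal T_c$.
\end{definition}

Dissipation in this sense means that no work can be extracted in any
backward cone \cite{vladimirov}. The function $S$ maps the incident wave
$u+y$ to the reflected wave $u-y$, and dissipation gives $\|S\|\le1$. If
$G$ is bounded and $G+G^*$ is uniformly positive definite, then there is a
positive loss margin.

By the energy balance, a lossless/causal medium with speed $c'$ is causal
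with speed $c'$ and dissipative. Its transfer function is
$B^T(s+\kappa\cdot A-J)^{-1}B$.

\begin{definition}
A medium is \emph{approximable at speed $c'$} if there are lossless/causal
media with speed $c'$ whose outputs from rest, $g_n*u$, converge to $g*u$
uniformly on $(-\infty,\tau]\times\R^d$, for every $\tau$ and every smooth
input $u$ of compact support.
\end{definition}

\begin{lemma}
\label{lem:conv}
This convergence holds if and only if $g$ is causal with speed $c'$ and
$G_n\to G$ pointwise on $\mathcal T_{c'}$.
\end{lemma}
\begin{proof}
Harnack's inequality gives $\|G_n(z)\|\le C(z)\|G_n(1,0)\|$ with $C(z)$
locally bounded. Applied in a product of half-planes inside the tube, it
gives $C(1+i\omega,ik)=O(1+\omega^2+|k|^2)$. If $G_n\to G$, the outputs
therefore converge by Fourier inversion and dominated convergence.

Conversely, let the outputs converge. Then $g$ is supported in the cone.
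The sequence $G_n(1,0)$ is bounded, since otherwise a subsequence of
$G_n/\|G_n(1,0)\|$ would have a nonzero limit whose outputs all vanish.
Hence the $G_n$ form a normal family, and every limit point equals $G$.
\end{proof}

\section{Lossless/Causal Approximations of Media with a Loss Margin}
\label{sec:approx}

The following theorem is the main result.

\begin{theorem}
\label{thm:main}
For $d\ge1$ and $0<\epsilon\le1/2$ there is a number
$\Lambda=\Lambda(\epsilon,d)\ge1$ with the following property. Every medium
that is causal with speed $c$ and has loss margin $\epsilon$ is
approximable at speed $\Lambda c$, and the approximations can be taken to
be line networks. One can take
\begin{equation}
  \Lambda(\epsilon,d)\le C_d\exp(\epsilon^{-C_0}),
\label{eq:Lambda}
\end{equation}
where $C_0$ is an absolute constant. Conversely, every medium that is
approximable at a speed $c'$ is causal with speed $c'$ and dissipative.
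\end{theorem}

\begin{remark}
The theorem also gives an error bound for an arbitrary dissipative medium
with speed $c$, since it applies to $(1-\epsilon)S$. For large $c'/c$, the
scattering operator is within $(\log(c'/(C_dc)))^{-1/C_0}$, in operator
norm, of that of a medium approximable at speed $c'$.
\end{remark}

To state the inequality behind Theorem~\ref{thm:main}, let $a$ be a
matrix-valued kernel of compact support, with Fourier transform $\hat a$.
For commuting matrices $Z=(Z_0,\dots,Z_d)$, put
\[
  a(Z)=\int a(p)\otimes e^{-p\cdot Z}\,dp .
\]

\begin{theorem}[Von Neumann inequality in a narrow cone]
\label{thm:vn}
For $d\ge1$ and $0<\epsilon\le1/2$ there is a $\Lambda\ge1$ satisfying
(\ref{eq:Lambda}) such that the following holds. Let $Z_0,\dots,Z_d$ be
commuting matrices such that $Z_0\pm\Lambda Z_j$ has positive definite
Hermitian part for $j=1,\dots,d$. Let $a$ be a continuous square-matrix
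kernel with compact support in $\{|r|\le t,\ t>0\}$. Then
\[
  \sup\|\hat a\|\le1-\epsilon\quad\Longrightarrow\quad\|a(Z)\|\le1 .
\]
The sizes of all the matrices are arbitrary.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

The passage from such an inequality to a realization follows Agler's
separation argument \cite{agler}. We give the details because we need
finitely many states and no direct term.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The converse follows from Lemma~\ref{lem:conv}. For the direct part, scale
space so that $c=1$, and take $\Lambda$ from Theorem~\ref{thm:vn}.

\emph{Step 1: Smoothing.} Being bounded on $\mathcal T_1$, the function $S$
is the Laplace transform of a distribution supported in $|r|\le t$, whose
Fourier transform is bounded by $1-\epsilon$. Convolve this distribution
with a smooth probability density supported in the open cone near the
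origin. Then multiply by $(1-|t|/\tau)_+$, with $\tau$ large. Neither
operation increases the bound, the second because the multiplier is
positive definite. Hence $S$ is a pointwise limit of Laplace transforms of
kernels to which Theorem~\ref{thm:vn} applies.

\emph{Step 2: Dividing the energy among velocities.} Let
$V=\{\pm\Lambda e_1,\dots,\pm\Lambda e_d\}$. Choose a dense sequence
$z_i=(s_i,\kappa_i)$ in $\mathcal T_\Lambda$, and put
$\zeta_i^v=s_i+v\cdot\kappa_i$ and $S_i=S(z_i)$. Then $\re\zeta^v_i>0$. We
may assume that for $v=\Lambda e_1$ the numbers $\zeta_i^v$ are distinct.
Fix $n$. We claim that there are positive semidefinite block matrices $K^v$
with
\begin{equation}
  I-S_i^*S_l=\sum_{v\in V}(\bar\zeta_i^v+\zeta_l^v)K^v_{il},
  \qquad 1\le i,l\le n .
\label{eq:agler}
\end{equation}

The possible right-hand sides form a convex cone. It is closed, because
their traces bound the $K^v$. If (\ref{eq:agler}) has no solution, there is
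thus a Hermitian matrix $\Gamma$ with
\begin{equation}
  \operatorname{Tr}\big(\Gamma\,[I-S_i^*S_l]_{i,l}\big)<0,\qquad
  \zeta^v\Gamma+\Gamma(\zeta^v)^*\ge0\quad(v\in V),
\label{eq:separate}
\end{equation}
where $\zeta^v=\operatorname{diag}(\zeta_i^vI_m)$. After adding a small
multiple of the identity to $\Gamma$, all these inequalities are strict,
and $\Gamma>0$ by Lyapunov's theorem.

Let $z_i^j$ be the coordinates of $z_i$, for $j=0,\dots,d$, and define
\[
  Z_j=\big(\Gamma^{-1/2}\operatorname{diag}(z_i^jI_m)\,\Gamma^{1/2}\big)^T .
\]
These matrices satisfy the assumptions of Theorem~\ref{thm:vn}. Regard
$x=[I\ \cdots\ I]\Gamma^{1/2}$ as a vector in
$\mathbb C^m\otimes\mathbb C^{nm}$. For the kernels $a$ of Step 1, the
vectors $a(Z)x$ converge to $[S_1\ \cdots\ S_n]\Gamma^{1/2}$. So this
matrix has Frobenius norm at most that of $x$. This contradicts the first
inequality in (\ref{eq:separate}), and (\ref{eq:agler}) follows.

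\emph{Step 3: Realization.} Put
$H_i=\big(\frac{s_i+1}{n}I+G(z_i)^{-1}\big)^{-1}$. Then
\[
  H_i^*+H_l=H_i^*\Big[\frac{\bar s_i+s_l}{n}I+\frac2nI
  +2(I-S_i^*)^{-1}(I-S_i^*S_l)(I-S_l)^{-1}\Big]H_l .
\]
The first term in the bracket has the form (\ref{eq:agler}) with velocity
$v=0$. The second has this form with $v=\Lambda e_1$, through the positive
definite Cauchy matrix $[1/(\bar\zeta^v_i+\zeta^v_l)]$. Factoring the
positive semidefinite matrices, we get
\begin{equation}
  H_i^*+H_l=\sum_{v\in V\cup\{0\}}(\bar\zeta_i^v+\zeta_l^v)(X_i^v)^*X_l^v,
  \qquad X_i^0=H_i/\sqrt n .
\label{eq:balance}
\end{equation}

Stack the $X_i^v$ into a block column $X_i$. Let $A_j$ equal $v_jI$ on
block $v$, and let $B$ be $\sqrt n$ times the inclusion of block $0$. Then
$B^*X_i=H_i$. Put
\[
  Y_i=(s_i+\kappa_i\cdot A)X_i-B,\qquad
  X=[X_1\ \cdots\ X_n],\qquad Y=[Y_1\ \cdots\ Y_n].
\]
Equation (\ref{eq:balance}) says that $X^*Y+Y^*X=0$. Because of the Cauchy
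term, $X$ has a left inverse $X^+$. The matrix
\[
  J=YX^+-(YX^+)^*-(X^+)^*X^*YX^+
\]
is skew-Hermitian and satisfies $JX=Y$. Therefore
$G_n(z)=B^*(s+\kappa\cdot A-J)^{-1}B$ equals $H_i$ at $z_i$ for $i\le n$.

As $n\to\infty$, we have $G_n\to G$ on a dense set. By normality this holds
on all of $\mathcal T_\Lambda$. Finally, take the real and imaginary parts
of the state as a real state, with output $\re B^*x$. This is a line
network with speed $\Lambda$. Its transfer function is
$\frac12\big(G_n(z)+\overline{G_n(\bar z)}\big)$, which converges to $G$
because $g$ is real. Lemma~\ref{lem:conv} completes the proof.
\end{proof}

\section{A Dissipative Medium without Lossless/Causal Approximations}
\label{sec:counter}

We now show that for $d\ge2$ the loss margin cannot be removed, and that
$\Lambda$ must grow as $\epsilon\to0$. We use the Motzkin form
\[
  P(a,b,c)=a^4b^2+a^2b^4+c^6-3a^2b^2c^2,
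\]
which is nonnegative but is not a sum of squares of polynomials
\cite{reznick}. Sums of squares appear as obstructions to determinantal
representations in \cite{netzer}, and scaling arguments related to the one
below appear in \cite{scheiderer}. Put
\[
  \varphi(k)=1-\tfrac13P(\sin k_1,\sin k_2,\sin\sqrt2k_1).
\]
Then $0\le\varphi\le1$, and $\varphi$ is the Fourier transform of finitely
many real point masses in $|r|\le9$. Write $\Phi$ for spatial convolution
with these masses. Consider the scalar medium that returns each incident
wave as an echo,
\begin{equation}
  (u-y)(t,\cdot)=(1-\epsilon)\,\Phi\,(u+y)(t-1,\cdot),
  \qquad 0\le\epsilon\le1/2 .
\label{eq:echo}
\end{equation}
By the Phragm\'en-Lindel\"of principle,
$|S|\le(1-\epsilon)e^{-\re s+9|\re\kappa|}$. So the medium is causal with
speed $9$, is dissipative, and has loss margin $\epsilon$.

\begin{theorem}
\label{thm:counter}
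Let $d\ge2$. There is a $\gamma>0$ such that, if (\ref{eq:echo}) is
approximable at a speed $c'\ge9$, then $c'\epsilon^{1/6}\ge\gamma$. In
particular, for $\epsilon=0$ it is not approximable at any speed.
\end{theorem}

The reason is that the energy left in the medium after an echo cannot be
written as a sum of local squares.

\begin{lemma}
\label{lem:sos}
There is a $\gamma'>0$ with the following property. Suppose that
$1-(1-\epsilon)^2\varphi(k)^2$ is the pointwise limit on $\R^d$ of
$\|\psi_n(k)\|^2$. Here the $\psi_n$ are continuous functions with values
in Hilbert spaces, $\|\psi_n\|\le1$, and their Fourier transforms are
supported in the ball of radius $R\ge1$. Then $R\epsilon^{1/6}\ge\gamma'$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of such pairs $(\epsilon,R)$, and of numbers
$\delta>0$, along which $\epsilon/\delta^6\to0$ and $\rho=\delta R\to0$.
Choose an integer $l$ such that $2\sqrt2\pi l$ is within $\delta^2$ of
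$\delta$ modulo $2\pi$, and put
\[
  \tilde\psi_n(k)=\delta^{-3}\psi_n(2\pi le_1+\delta k).
\]
The function $\lim_n\|\tilde\psi_n(k)\|^2$ is at most $C(1+|k|)^6$. Along
the sequence it converges to
\[
  \tilde P(k)=\tfrac23P(k_1,k_2,1+\sqrt2k_1).
\]

Fix a Schwartz function $\theta$ whose Fourier transform is $1$ on the unit
ball. Then $\tilde\psi_n=\tilde\psi_n*\rho^d\theta(\rho\,\cdot)$. By
dominated convergence, for large $n$ the fourth derivatives of
$\tilde\psi_n$ on the unit ball are bounded by
\[
  C\int(1+|k|)^3\rho^{d+4}(1+\rho|k|)^{-d-4}dk\le C'\rho .
\]
Thus $\tilde\psi_n$ is within $O(\rho)$ of its cubic Taylor polynomial on
that ball. It follows that $\tilde P$ is a limit of sums of squares of
cubic polynomials. These form a closed cone, so $\tilde P$ is such a sum.
Homogenizing and changing variables linearly, we find that $P$ is a sum of
squares, which is false.
\end{proof}

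\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Fix a real wave vector $k$. Drive the Fourier mode $k$ of the $n$th
approximation from rest, with $u+y=1$ for $0\le t\le1$ and $u+y=0$
afterwards. Its state at time $2$ is
\[
  x_n(k)=\int_0^1e^{(2-t)(J-BB^T-ik\cdot A)}B\,dt .
\]
This is an entire function of $k$, bounded by
$\|B\|e^{2c'|\operatorname{Im}k|}$. The energy balance gives
\[
  2\|x_n(k)\|^2=\int_0^2\big(|u+y|^2-|u-y|^2\big)dt\le1 .
\]
The scattering functions of the approximations converge boundedly to
$S(s,ik)$, so $u-y$ converges in $L_2[0,2]$. Hence
$2\|x_n(k)\|^2\to1-(1-\epsilon)^2\varphi(k)^2$. By the Paley-Wiener
theorem, Lemma~\ref{lem:sos} applies to $\psi_n=\sqrt2x_n$ with $R=2c'$.
\end{proof}

\section{Johnson-Nyquist Noise and the Fluctuation-Dissipation Theorem}
\label{sec:fluct}

For (\ref{eq:lossless}), equipartition at temperature $T>0$ means that
$x(0,\cdot)$ is spatial Gaussian white noise of intensity $T$. Initial
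states in disjoint regions are then independent. For $t>0$ the output is
the response from rest plus a noise $\nu$. We write $\nu(f)=\int f^T\nu$
for test functions $f$ supported in $t>0$.

\begin{proposition}
\label{prop:fdt}
Under the assumptions of the direct part of Theorem~\ref{thm:main}, the
noise of the approximations at temperature $T$ converges, in
finite-dimensional distributions, to the centered Gaussian field with
\begin{equation}
  \mathbf E\,\nu(f)^2=2T\int f^T(g*f).
\label{eq:fdt}
\end{equation}
In each approximation, the noise at $(t,r)$ depends only on the initial
state within distance $\Lambda ct$ of $r$.
\end{proposition}
\begin{proof}
Let $\mathcal A=J-\sum_jA_j\partial_{r_j}$, which generates a unitary
group. In the $n$th approximation, $\nu(f)$ is Gaussian with variance
$T\|\int e^{-t\mathcal A}Bf(t)\,dt\|^2$. This is $2T$ times the energy that
the input $f$ leaves in the medium, so it equals $2T\int f^T(g_n*f)$. Now
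let $n\to\infty$. The last statement is finite propagation speed.
\end{proof}

Without a loss margin, this explanation of the noise can fail even if
nonlinear and inhomogeneous mechanisms are allowed. Let $\xi_j$,
$j\in\mathbb Z^d$, be arbitrary independent random elements, representing
the initial states of unit cells. Let $f\mapsto\nu(f)$ be a centered random
field, linear in $f\in L_2([0,2]\times\R^d)$. Call it \emph{locally
generated} if, for some $R$, each $\nu(f)$ is a function of those $\xi_j$
that lie within distance $R$ of the spatial support of $f$.

\begin{proposition}
For $d\ge2$, no locally generated field has the covariance (\ref{eq:fdt})
of the medium (\ref{eq:echo}) with $\epsilon=0$.
\end{proposition}
\begin{proof}
Suppose that $\nu$ is such a field, and normalize $2T=1$. For a spatial
function $f$, put
\[
  N(f)=\nu\big(1_{[1,2]}(t)f+1_{[0,1]}(t)\Phi f\big),
\]
extended linearly to complex $f$. Since
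$g=\delta(t)I-2\delta(t-1)\Phi+\cdots$, we have
$\mathbf E|N(f)|^2=\|f\|^2-\|\Phi f\|^2$.

Enumerate the cells, and let $N_j(f)$ be the martingale difference of
$N(f)$ when $\xi_j$ is revealed. These differences are orthogonal and sum
to $N(f)$. By independence, $N_j(f)$ depends only on the restriction of $f$
to the ball of radius $R+10$ about $j$.

For a cube of side $n$, let $\psi_n(k)$ be the vector with entries
$n^{-d/2}N_j(e^{ik\cdot(r-j)})$, taken over those $j$ whose ball lies in
the cube. Its Fourier transform is supported in the ball of radius $R+10$.
Now take $f=e^{ik\cdot r}$ on the cube and $f=0$ outside. The remaining
cells see only a boundary layer of $f$, so they contribute $O(n^{d-1})$ to
$\mathbf E|N(f)|^2$. Hence $\|\psi_n(k)\|\le1$ and
$\|\psi_n(k)\|^2\to1-\varphi(k)^2$. This contradicts Lemma~\ref{lem:sos}.
\end{proof}

\section{Conclusions}

For homogeneous linear media with a loss margin, a finite signal speed is
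enough to give lossless microscopic models with local energy transport, and
the ratio of the two speeds has a universal bound. The same models produce
the thermal noise from local initial uncertainty. For $d\ge2$, both
conclusions can fail when the margin is zero. We have not determined the
best speed ratio, which for $d\ge2$ lies between a constant times
$\epsilon^{-1/6}$ and the bound (\ref{eq:Lambda}). Nor have we estimated
the number of states needed for a given accuracy.

\appendix
\section{Proof of Theorem~\ref{thm:vn}}
\label{app}

We represent $a(Z)$ by operators on scalar-time signals. One such
representation is accurate over a bounded range of time scales only. We
therefore descend through the scales, completing a square at each step and
then changing the representation. Every error will be bounded by a small
multiple of the squares gained at neighboring steps, so the errors do not
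accumulate.

Throughout, $C$ denotes constants that are bounded by a fixed power of
$1/\epsilon$ and depend on nothing else.

\subsection{Reduction and notation}

For a kernel $k$, put $k^\sharp(p)=k(-p)^*$. With $\delta$ the Dirac
measure, let
\[
  b=\begin{pmatrix}0&0\\a&0\end{pmatrix},\qquad h=\delta I+b+b^\sharp .
\]
Then $\epsilon\le\hat h\le2$, and $h$ is supported in $|r|\le|t|$. It
suffices to prove that, for every vector $x$,
\begin{equation}
  q(x):=\|x\|^2+2\re\ip{b(Z)x}{x}\ge0 .
\label{eq:goal}
\end{equation}

Let $K=1+8/\epsilon$ and
\[
  \mu(t)=\frac{K}{K-1}\Big(1-\frac{|t|}{K}\Big)_+-\frac1{K-1}(1-|t|)_+ .
\]
This function equals $1$ on $[-1,1]$ and vanishes outside $[-K,K]$. Put
$h_\ell=\mu(t/\ell)h$ and $b_\ell=\mu(t/\ell)b$, and define $q_\ell$ as $q$
with $b_\ell$ in place of $b$. Both triangular functions are positive
definite, so
\begin{equation}
  3\epsilon/4\le\hat h_\ell\le5/2 .
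\label{eq:hl}
\end{equation}

Let $D=Z_0+Z_0^*>0$ and $F_x(t)=D^{1/2}e^{-tZ_0}x$ for $t\in\R$. Here and
below, matrices built from $Z$ act on the second tensor factor. Then $F_x$
is square integrable on every right half-line, and
\begin{equation}
  \int_0^\infty\ip{F_x(t)}{F_{x'}(t)}\,dt=\ip{x}{x'} .
\label{eq:iso}
\end{equation}
We call a signal \emph{free on an interval} if it agrees there with
$F_{x'}$ for some $x'$. We write $P_\alpha$ for multiplication by the
indicator function of $[-\alpha,\alpha]$.

\subsection{Representation over one range of scales}

The next lemma combines Liv\v sic's compatibility equations for commuting
operators \cite{livsic} with averaging of the kind used in transference
\cite{coifman}.

\begin{lemma}
\label{lem:lift}
Let $\ell>0$ and $\vartheta=C_d\epsilon^{-2}\ell/\Lambda$, for a suitable
$C_d$. There is a linear map $L_\ell$, from matrix measures supported in
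$|r|\le|t|\le K\ell$ to bounded operators on vector-valued $L_2(\R)$, with
the following properties.
\begin{itemize}
\item[(i)] $L_\ell(\delta I)=I$ and $L_\ell(k^\sharp)=L_\ell(k)^*$.
\item[(ii)] If $k$ is supported in $t_1\le t\le t_2$, then
$(L_\ell(k)v)(t)$ depends only on the values of $v$ in
$[t+t_1-\vartheta,\,t+t_2+\vartheta]$. Thus $L_\ell(k)$ acts on locally
square integrable signals. Moreover, $L_\ell(k)F_x=F_{k(Z)x}$.
\item[(iii)] $\epsilon/2\le L_\ell(h_\sigma)\le3$ for $0<\sigma\le\ell$.
\item[(iv)] If $K\sigma\le\ell$ and $v=P_\alpha v$, then
\[
  \|L_\ell(h_\sigma)v-\mu(\cdot/\sigma)L_\ell(h_\ell)v\|
  \le C\big((\alpha+\vartheta)/\sigma\big)^{1/2}\|v\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Define
\[
  \Sigma_j=D^{-1/2}(Z_j+Z_j^*)D^{-1/2},\qquad
  \Omega_j=D^{-1/2}(Z_0^*Z_j-Z_j^*Z_0)D^{-1/2}.
\]
Then $\Sigma_j$ is Hermitian, $\|\Sigma_j\|\le1/\Lambda$, and $\Omega_j$ is
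skew-Hermitian. Since $Z_0$ and $Z_j$ commute, the function
$F(t,r)=D^{1/2}e^{-p\cdot Z}x$ satisfies
\[
  \partial_{r_j}F=\Sigma_j\partial_tF-\Omega_jF .
\]
The operator $W(r)=\exp\sum_jr_j(\Sigma_j\partial_t-\Omega_j)$ is unitary
on $L_2(\R)$ and commutes with time shifts. It is the solution operator of
a symmetric hyperbolic system, so it moves supports by at most
$\sqrt d\,|r|/\Lambda$. By uniqueness of solutions,
$W(r)F_x=F(\cdot,r)$.

Fix a smooth real function $\chi_1$, supported in the unit ball of $\R^d$,
with $\int\chi_1^2=1$. Put $R=\omega K\ell$, where $\omega$ is chosen
below, and
\[
  \chi(r)=R^{-d/2}\chi_1(r/R),\qquad
  \phi(r')=\int\chi(r)\chi(r+r')\,dr .
\]
The map $(\mathcal Vv)(t,r)=\chi(r)(W(r)v)(t)$ is an isometry into
$L_2(\R^{1+d})$. On that space, let
$(\mathcal C_kf)(p)=\int k(dp')f(p+p')$. This is a Fourier multiplier of
norm $\sup\|\hat k\|$. Define
\[
  L_\ell(k)=\mathcal V^*\mathcal C_{k/\phi}\mathcal V ,
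\]
that is,
\begin{equation}
  L_\ell(k)v=\int\frac{k(dt',dr')}{\phi(r')}
  \int\chi(r)\chi(r+r')\,W(-r)W(r+r')\,v(\cdot+t')\,dr .
\label{eq:L}
\end{equation}

On $|r|\le K\ell$, the function $1/\phi-1$ agrees with its product with a
fixed smooth cutoff in $r/(K\ell)$. As a function of $r/(K\ell)$, this
product has $C^{d+1}$ norm $O(1/\omega)$, so its Fourier transform has
$L_1$ norm $O(1/\omega)$. Choosing $\omega$ to be a constant depending on
$d$, divided by $\epsilon$, we get
$\|\mathcal C_{k/\phi}-\mathcal C_k\|\le\frac{\epsilon}{10}\|\mathcal C_k\|$.
Together with (\ref{eq:hl}), this gives (iii).

Property (i) holds because $\phi$ is real and even, with $\phi(0)=1$. In
(\ref{eq:L}), the operator $W(-r)W(r+r')$ moves supports by at most
$2\sqrt dR/\Lambda\le\vartheta$, and it maps $F_x$ to $F(\cdot,r')$. This
gives (ii).

For (iv), let $m_\zeta$ be multiplication by $e^{i\zeta t}$. The symbol of
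$W(r)$ is Lipschitz in the frequency, with constant at most $\vartheta$
when $|r|\le R$. Hence
$\|m_\zeta\mathcal V-\mathcal Vm_\zeta\|\le|\zeta|\vartheta$. We also have
$\|m_\zeta v-v\|\le|\zeta|\alpha\|v\|$ and
$\mathcal C_{m_\zeta k}=m_{-\zeta}\mathcal C_km_\zeta$. Therefore
\[
  \|L_\ell(m_\zeta h_\ell)v-m_{-\zeta}L_\ell(h_\ell)v\|
  \le C\min\{1,|\zeta|(\alpha+\vartheta)\}\|v\| .
\]
Now $h_\sigma=\mu(t/\sigma)h_\ell$, the function $\mu$ is even, and
$\int|\hat\mu(\zeta)||\zeta|^{1/2}d\zeta\le C$. Integration against the
Fourier transform of $\mu(\cdot/\sigma)$ gives (iv).
\end{proof}

\subsection{One step down in scale}

Fix $x$ and put $X=1_{t>0}F_x$. A \emph{stage} is a triple $(\ell,Y,e)$,
with $\ell>0$ and $Y,e\in L_2(\R)$, such that
\[
  Y-X\text{ is free on }[-10K\ell,10K\ell],\qquad
  e\text{ is free on }[-\ell/4,\ell/4].
\]
Its \emph{value} is
\[
  E(\ell,Y,e)=\ip{L_\ell(h_\ell)Y}{Y}+2\re\ip eY
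  -\ip{L_\ell(h_\ell)X}{X}+q_\ell(x).
\]
Let $0<\eta\le1/2$, and define
\begin{equation}
  n=\Big\lceil\frac6\epsilon\log\frac1\eta\Big\rceil,\qquad
  \lambda=\frac{100nK^2}{\eta^2},\qquad
  N=\lceil\eta^{-2}\rceil,\qquad Q=\lambda^{N^2}.
\label{eq:param}
\end{equation}
We take $\Lambda=C_d\epsilon^{-2}Q^2$, so that $\vartheta=\ell/Q^2$ in
Lemma~\ref{lem:lift}. The constants $C$ do not depend on $\eta$.

\begin{lemma}
\label{lem:step}
Let $(\ell,Y,e)$ be a stage, and put
$M=\|e\|+\|(I-P_{\ell/Q^2})Y\|$. There is a stage $(\ell',Y',e')$, with
$\ell'\le\ell/Q$ and $Y'=P_{\ell/Q}Y'$, such that $\|e'\|\le C\eta M$ and
\begin{equation}
  E(\ell,Y,e)-E(\ell',Y',e')\ge
  \frac\epsilon4\|Y-Y'\|^2-C\|e\|^2-C\eta M^2 .
\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
Write $H_\sigma=L_\ell(h_\sigma)$ and $H=H_\ell$. The notation
$v\approx v'$ means $\|v-v'\|\le C\eta M$.

\emph{Step 1: Finding a quiet range of scales.} Divide the set
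$\ell/Q^2<|t|\le\ell/Q$ into $N$ shells, each with ratio $\lambda^N$
between its outer and inner radius. On one of them, say
$\alpha_1<|t|\le\beta_1$, the norm of $Y$ is at most $\eta M$. Put
\[
  Y_{\rm in}=P_{\alpha_1}Y,\qquad Y_{\rm out}=(I-P_{\beta_1})Y,\qquad
  f=HY_{\rm out}+e .
\]
Then $Y\approx Y_{\rm in}+Y_{\rm out}$ and $\|f\|\le3M$.

For $\rho>0$, let $w_\rho$ be the projection of $H^{-1}f$ onto
$L_2[-\rho,\rho]$ that is orthogonal for the inner product
$\ip{H\cdot}{\cdot}$. Thus $P_\rho Hw_\rho=P_\rho f$ and
$\|w_\rho\|\le CM$. The increments of $w_\rho$ over disjoint shells are
orthogonal in this inner product. Divide the chosen shell into $N$ shells
of ratio $\lambda$. On one of them, say $\alpha<|t|\le\beta=\lambda\alpha$,
we have both $w_\beta\approx w_\alpha$ and $P_\beta f\approx P_\alpha f$.
With $w=w_\alpha$, this gives
\begin{equation}
  P_\beta Hw\approx P_\beta f\approx P_\alpha f .
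\label{eq:quiet}
\end{equation}
Define
\[
  \ell'=\alpha/\eta^2,\qquad \sigma=50nK\ell' .
\]
Then $\vartheta\le\alpha\le\ell'/4$ and $2K\sigma=\beta\le\ell/Q$.

\emph{Step 2: Replacing $w$ by a signal that is free near the origin.} Put
\[
  f'=P_{\sigma/4}\big((H-H_\sigma)Y+e\big).
\]
The kernel $h_\ell-h_\sigma$ vanishes for $|t|\le\sigma$. By (ii), for
outputs at $|t|\le\sigma/4$, its positive-time part sees $Y$ only on
$(0,10K\ell]$. Its negative-time part sees $Y$ only on $[-10K\ell,0)$. On
each of these intervals $Y$ is free. Hence $f'$ is free on
$[-\sigma/4,\sigma/4]$.

Again by (ii), both $H_\sigma Y_{\rm out}$ and $(H-H_\sigma)Y_{\rm in}$
vanish on $[-\sigma/4,\sigma/4]$. So $f'\approx P_{\sigma/4}f\approx
P_\alpha f$. On the other hand, (iv) and (\ref{eq:quiet}) give
\[
  H_{\ell'}w\approx\mu(\cdot/\ell')Hw\approx P_\alpha f .
\]
Thus $f'\approx H_{\ell'}w$. Now define
\[
  v=\frac13\sum_{i=0}^{n-1}\Big(I-\frac13H_{\ell'}\Big)^if' .
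\]
By (iii), the operator applied to $f'$ has norm at most $2/\epsilon$. Its
product with $H_{\ell'}$ differs from $I$ by at most
$(1-\epsilon/6)^n\le\eta$. Hence $v\approx w$. Each application of
$H_{\ell'}$ shortens an interval on which a signal is free by at most
$2K\ell'$ at each end. By the choice of $\sigma$, the signal $v$ is free on
$[-10K\ell',10K\ell']$.

\emph{Step 3: The new stage.} Let $P=P_{\ell'/4}$ and $P^\perp=I-P$, and
put
\[
  Y'=P_{10K\ell'}(Y+v),\qquad
  e'=P(HY+e-H_{\ell'}Y'),\qquad \xi=Y-Y' .
\]
Then $Y'-X$ is free on $[-10K\ell',10K\ell']$. On $|t|\le\ell'/4$ we have
\[
  e'=(H-H_{\ell'})Y+e-H_{\ell'}v,
\]
which is free by the argument of Step 2. So $(\ell',Y',e')$ is a stage.

We have $Y'\approx Y_{\rm in}+w$, and the latter signal is supported in
$[-\alpha,\alpha]$. Therefore
\begin{equation}
  P^\perp Y'\approx0,\qquad \xi\approx Y_{\rm out}-w,\qquad
  \|\xi\|\le CM .
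\label{eq:small}
\end{equation}
Put $\tilde H=H-H_{\ell'}$. By (ii), $P\tilde HP=0$. Using
(\ref{eq:small}) and (\ref{eq:quiet}), we get
\[
  e'=P(\tilde HY'+H\xi+e)\approx P(f-Hw)\approx0 .
\]
Expanding $Y=Y'+\xi$ and using $P\tilde HP=0$ once more gives
\begin{align}
  &\ip{HY}{Y}+2\re\ip eY-\ip{H_{\ell'}Y'}{Y'}-2\re\ip{e'}{Y'}\notag\\
  &\quad=\ip{H\xi}{\xi}+2\re\ip e\xi
   +\ip{\tilde HP^\perp Y'}{P^\perp Y'}
   +2\re\ip{H\xi+e}{P^\perp Y'}\notag\\
  &\quad\ge\frac\epsilon4\|\xi\|^2-C\|e\|^2-C\eta M^2 .
\label{eq:gain}
\end{align}
Notice that $\|Y_{\rm in}\|$, which may be much larger than $M$, does not
enter this estimate.

\emph{Step 4: Changing the representation.} Let
$\Delta=L_\ell(h_{\ell'})-L_{\ell'}(h_{\ell'})$. The kernel
$b_\ell-b_{\ell'}$ is supported in $t\ge\ell'>\vartheta$. So, for $t>0$,
the signal $L_\ell(b_\ell-b_{\ell'})X$ equals
$F_{(b_\ell-b_{\ell'})(Z)x}$. By (i) and (\ref{eq:iso}),
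\[
  \ip{\tilde HX}{X}=q_\ell(x)-q_{\ell'}(x).
\]
It follows that the left side of (\ref{eq:step}) is the left side of
(\ref{eq:gain}) plus $\ip{\Delta Y'}{Y'}-\ip{\Delta X}{X}$. It remains to
bound this difference.

The operator $\Delta$ is Hermitian and has norm at most $3$. By (ii), it
moves supports by at most $2K\ell'$, and it annihilates free signals. In
particular, $\Delta X$ is supported in $|t|\le2K\ell'$. Write $Y'=X+F$ on
$[-10K\ell',10K\ell']$, where $F$ is free on $\R$. Then
$\Delta Y'=\Delta X$ for $|t|\le8K\ell'$, while
$\Delta Y'=\Delta P^\perp Y'$ for $|t|>8K\ell'$. Hence
\[
  \big|\ip{\Delta Y'}{Y'}-\ip{\Delta X}{X}-\ip{\Delta X}{F}\big|
  \le3\|P^\perp Y'\|^2\le C\eta M^2 .
\]
Finally, $F_+=1_{t\ge-2K\ell'}F$ belongs to $L_2(\R)$, and $\Delta F_+$
vanishes for $t>0$. Thus
\[
  \ip{\Delta X}{F}=\ip{\Delta X}{F_+}=\ip{X}{\Delta F_+}=0 .
\]
This proves (\ref{eq:step}).
\end{proof}

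\subsection{Summing over the scales}

Start with $Y_0=X$, $e_0=0$, and $\ell_0$ so large that $b_{\ell_0}=b$. The
value of this stage is $q(x)$. Apply Lemma~\ref{lem:step} repeatedly, to
get stages $(\ell_i,Y_i,e_i)$ and numbers $M_i$. The support of $b$ stays
away from $t=0$, so $b_{\ell_j}=0$ for some $j$. By (i), the value of stage
$j$ is
\[
  \|Y_j\|^2+2\re\ip{e_j}{Y_j}\ge\tfrac12\|Y_j\|^2-2\|e_j\|^2 .
\]

Put $Y_{j+1}=0$, and $\xi_i=Y_i-Y_{i+1}$ for $i\le j$. For $i<j$ we have
$Y_i=\xi_i+\xi_{i+1}+Y_{i+2}$, and $Y_{i+2}$ is supported in
$|t|\le\ell_i/Q^2$. Hence
\[
  M_i\le\|e_i\|+\|\xi_i\|+\|\xi_{i+1}\|,\qquad
  \|e_{i+1}\|\le C\eta M_i .
\]
If $C\eta\le1/2$, this implies
$\sum_{i<j}M_i^2\le16\sum_{i\le j}\|\xi_i\|^2$. Adding the inequalities
(\ref{eq:step}), we obtain
\[
  q(x)\ge\Big(\frac\epsilon4-C\eta\Big)\sum_{i\le j}\|\xi_i\|^2 .
\]
Take $\eta$ to be a sufficiently high fixed power of $\epsilon$. Then the
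right side is nonnegative, which proves (\ref{eq:goal}). With this $\eta$,
(\ref{eq:param}) shows that $\Lambda=C_d\epsilon^{-2}Q^2$ satisfies
(\ref{eq:Lambda}). \qed

\end{document}
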